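# Online Conformal Prediction with Stale Training Sets: Exact Criteria for Long-Run Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor that is refitted after every example makes independent errors, so its error frequency converges to the nominal level. Independence is lost when labels arrive late, refits are rare, or old data is discarded. For late and missing labels, the feedback schedules that guarantee convergence in probability are known, but for almost sure convergence there has been only a sufficient condition. We give a necessary and sufficient one. It shows that the number of refits in the first $n$ trials must grow faster than $\ln n\,\ln\ln n$, and that any such budget is enough; the earlier condition needs faster growth than $\ln^2 n$. The criterion also covers batched feedback and sliding windows of arbitrary, varying length. It rests on a sub-Gaussian inequality that holds for every nonconformity score, with a constant independent of the window lengths. We also determine the worst-case convergence rate and how many old models must be kept in use to make every such schedule valid. Finally, we characterize convergence in probability for arbitrary sequences of growing training sets.

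## 1 Introduction

In online conformal prediction, independent examples $Z_t=(X_t,Y_t)$ with an unknown common distribution $P$ arrive one per trial. A measurable *score* $A(\mathcal B,z)$ says how unusual an example $z$ is for a model trained on a bag (multiset) $\mathcal B$. For a finite index set $S$, give each $i\in S$ the score $A(Z_{S\setminus\{i\}},Z_i)$. Let $G_j$ and $E_j$ count the members of $S$ whose score is, respectively, greater than and equal to that of $j$. The smoothed p-value of $j$ is

$$p(S,j,\theta)=\frac{G_j+\theta E_j}{|S|}.$$

At trial $t$ the predictor uses a training set $T_t\subseteq\{1,\dots,t-1\}$ and an independent uniform $\theta_t\in[0,1]$. It outputs all labels for $X_t$ whose p-value would exceed a level $\alpha\in(0,1)$. Its error indicator and calibration error are

$$\mathrm{err}_t=\mathbf 1\{p(T_t\cup\{t\},t,\theta_t)\le\alpha\},\qquad \Delta_n=\frac1n\sum_{t=1}^n \mathrm{err}_t-\alpha .$$

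**Definition 1.** A *schedule* is a deterministic sequence $\{T_t\}$. It is *weakly valid* if $\Delta_n\to0$ in probability for every $P$, $A$ and $\alpha$. It is *strongly valid* if this convergence is always almost sure.

Every schedule has $\mathbb E[\mathrm{err}_t]=\alpha$. If $T_t=\{1,\dots,t-1\}$, the errors are also independent (Vovk, 2002), which turns this marginal statement into a guarantee for the one data stream that a user sees. A stale model, however, serves many trials, and its errors can be almost perfectly correlated.

The classical model for this situation is the *weak teacher* (Vovk et al., 2005, Section 4.3). One new label, possibly of an old example, is disclosed after each of the trials $n_1<n_2<\cdots$. Nouretdinov and Vovk (2006) proved that weak validity is equivalent to $n_{k+1}/n_k\to1$. Strong validity is known under the sufficient condition

$$\sum_k\left(\frac{n_{k+1}}{n_k}-1\right)^2<\infty \tag{1}$$

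(Ryabko et al., 2003; Vovk et al., 2005). To our knowledge the gap between these conditions has remained open. For example, they do not decide whether $n_k\approx e^{\sqrt k}$ is strongly valid.

We close this gap. The underlying fact is that, in the worst case, each refit acts like one independent coin toss that decides whether the new model covers or fails. This remains true when old data is discarded, and when consecutive training sets differ in only one of arbitrarily many examples. Validity therefore depends on how many different models are needed to account for a fixed fraction of the predictions.

**Contributions.**

**[I]** Theorem 2 gives a necessary and sufficient condition for strong validity. It applies to all *queue schedules*, which include weak teachers, batched refitting and sliding windows. The threshold for the number of refits is $\ln n\,\ln\ln n$ (Corollary 1).

**[II]** Theorem 1 shows that the training-conditional error probabilities of successive models are jointly sub-Gaussian with an absolute constant. No stability of the score is assumed. This determines the worst-case rate of convergence of $\Delta_n$ (Corollary 2).

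**[III]** Using older models on purpose repairs every queue schedule. Theorem 3 shows that after $k$ refits it suffices to choose at random among the last $L_k$ models if $L_k/\ln k\to\infty$, and that this is sharp.

**[IV]** Theorem 4 bounds the covariance of the conditional error probabilities of two arbitrary training sets by a constant over their Hamming distance. Theorem 5 deduces a criterion for weak validity under arbitrary insertions and deletions.

## 2 Related Work

**Weak Teachers.** The works cited above treat nested training sets. They compare the stale predictor with a fully informed predictor that runs on the disclosed examples and has independent errors. The difference is controlled by martingale arguments. This comparison also gives the nested case of our Theorem 1, but it is unavailable once examples are deleted. Forward and reverse martingales on nested samples are likewise combined by Aden-Ali et al. (2023) to turn leave-one-out bounds into PAC bounds.

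**Training-Conditional Coverage.** A single split conformal predictor has conditional error probability close to $\alpha$ (Vovk, 2012). Bian and Barber (2023) showed that full conformal prediction and the jackknife+ have no comparable guarantee, and Liang and Barber (2023) obtained one under algorithmic stability. We study the joint behavior of many fitted models without stability. Our worst-case scores are continuous variants of the parity and modular-sum examples of Nouretdinov and Vovk (2006) and Bian and Barber (2023).

**Adaptive Levels.** Methods such as that of Gibbs and Candès (2021) obtain long-run coverage by adjusting the level in response to observed errors. Here the level is fixed, and most labels may never be disclosed.

**Strong Laws.** Criteria over dyadic blocks for sums of independent variables go back to Prokhorov (1959) and Nagaev (1972). We treat the largest weights of a sum separately from the rest, as Montgomery-Smith (1990) does. The logarithmic threshold in Theorem 3 is of the type found by Erdős and Rényi (1970).

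## 3 Queue Schedules & Conditional Errors

We first define the schedules and then bound the fluctuations of their models from above and below. All proofs are in the Supplementary Material.

### 3.1 Queue Schedules

Let $\sigma(1),\sigma(2),\dots$ be distinct indices that list examples in the order in which their labels arrive.

**Definition 2.** A *queue schedule* has refit times $0=n_0<n_1<\cdots$ and distinct nonempty intervals of positive integers $W_k=[a_k,b_k]$, $k\ge1$, called *windows*. Both $a_k$ and $b_k$ are nondecreasing, and $\sigma(W_k)\subseteq\{1,\dots,n_k\}$. *Round* $k$ consists of the trials $n_k<t\le n_{k+1}$ and uses $T_t=\sigma(W_k)$, where $W_0=\emptyset$.

Labels may thus arrive out of order, with unbounded delay, or never. They leave the training set in the order in which they entered it. A weak teacher is the case $W_k=[1,k]$.

We write $s_k=n_{k+1}-n_k$ for the length of round $k$, and $s_k(n)$ for the number of its trials among the first $n$.

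### 3.2 Conditional Error Probability

Let $\ell(S,j)$ be the probability over $\theta$ that $p(S,j,\theta)\le\alpha$. It is a function of $Z_j$ and the bag $Z_{S\setminus\{j\}}$. The intervals $[G_j,G_j+E_j]$ of the different score values tile $[0,|S|]$, and hence

$$\sum_{j\in S}\ell(S,j)=\alpha|S|. \tag{2}$$

With an extra independent example $Z_0\sim P$, define

$$f(T)=\mathbb E[\ell(T\cup\{0\},0)\mid Z_T]-\alpha,\qquad R_n=\frac1n\sum_{t=1}^n f(T_t).$$

Then $|f|\le1$, $\mathbb E f(T)=0$ and $f(\emptyset)=0$. The variables $\mathrm{err}_t-\alpha-f(T_t)$ are martingale differences bounded by $1$. Therefore

$$\Delta_n-R_n\to0\ \text{ almost surely},\qquad \mathbb E(\Delta_n-R_n)^2\le 1/n. \tag{3}$$

For a queue schedule we put $f_k=f(\sigma(W_k))$, so that $nR_n=\sum_k s_k(n)f_k$.

### 3.3 Upper Bound

**Theorem 1.** For every queue schedule, every $P$, $A$, $\alpha$, and all real $\lambda_1,\dots,\lambda_K$,

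$$\mathbb E\exp\Big(\sum_{k=1}^K\lambda_kf_k\Big)\le\exp\Big(\frac{42^2}{2}\sum_{k=1}^K\lambda_k^2\Big).$$

If nothing is deleted, $42$ can be replaced by $2$.

For a window of length $m$ that advances by one example per refit, the usual argument for $m$-dependent variables loses a factor $m$ in the exponent. Theorem 1 loses no such factor. We have not optimized the constant.

### 3.4 Lower Bound

One score is the worst case for all queue schedules at once. If $P$ is atomless, there are measurable functions $u_1,u_2,\dots$ such that the $u_m(Z)$ are independent and uniform on $[0,1)$ for $Z\sim P$. Define

$$A^*(\mathcal B,z)=-\Big(\sum_{z'\in\mathcal B}u_{|\mathcal B|}(z')\ \bmod 1\Big).$$

**Lemma 1.** Fix $\alpha$ and use the score $A^*$. For every queue schedule there are independent Bernoulli($\alpha$) variables $\xi_1,\xi_2,\dots$ such that, for every $I\subseteq\{1,2,\dots\}$ and $k\ge1$,

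$$\mathbb E[f_k\mid \xi_l,\ l\in I]=\mathbf 1\{k\in I\}\,\kappa_{|W_k|}\,(\xi_k-\alpha).$$

The numbers $\kappa_m\le1$ depend only on $m$ and $\alpha$. They satisfy $\kappa_m\to1$ and $\kappa:=\inf_{m\ge1}\kappa_m>0$.

## 4 Strong Validity for Queue Schedules

### 4.1 The Criterion

For $\delta\in(0,1)$, let

$$M(n,\delta)=\min\Big\{|I| : \sum_{k\in I}s_k(n)\ge\delta n\Big\}.$$

This is the smallest number of models that together make a fraction $\delta$ of the first $n$ predictions.

**Theorem 2.** A queue schedule is strongly valid if and only if

$$\sum_{j\ge1}e^{-M(2^j,\delta)}<\infty\qquad\text{for every }\delta\in(0,1). \tag{4}$$

If (4) fails, then for every atomless $P$ and every $\alpha$, the score $A^*$ makes $\limsup_n\Delta_n$ almost surely equal to a positive constant.

Condition (4) involves only the refit times. The delays, the number of labels per refit and the window lengths play no role.

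### 4.2 Number of Refits

Let $N(n)$ count the refits up to trial $n$.

**Corollary 1.**

(a) If $s_k=o(n_k/\ln\ln n_k)$, the queue schedule is strongly valid.

(b) Every strongly valid queue schedule has $N(n)/(\ln n\,\ln\ln n)\to\infty$.

(c) If $N^*(n)/(\ln n\,\ln\ln n)\to\infty$, there are refit times that satisfy (4) and have $N(n)\le N^*(n)$ for all large $n$.

By comparison, (1) forces $N(n)/\ln^2n\to\infty$, by the Cauchy–Schwarz inequality.

The times $n_k=\lceil\exp(k^\beta)\rceil$, taken for large $k$, are strongly valid for all $0<\beta<1$, whereas (1) covers only $\beta<1/2$. The times $n_k=\lceil\exp(k/\ln^\beta k)\rceil$ are weakly valid for all $\beta>0$, but strongly valid exactly when $\beta>1$. In particular, weak and strong validity are different properties.

### 4.3 Convergence Rate

**Corollary 2.** Let $V_n=n+\sum_{k\ge1}s_k(n)^2$. For every queue schedule and $x>0$,

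$$\Pr(|\Delta_n|\ge x)\le2\exp\Big(-\frac{n^2x^2}{2\cdot43^2\,V_n}\Big).$$

Moreover, for a constant $c_\alpha>0$ that depends only on $\alpha$,

$$c_\alpha\frac{V_n}{n^2}\le\sup_{P,A}\mathbb E\Delta_n^2\le43^2\,\frac{V_n}{n^2}.$$

Rounds of bounded length thus give the rate $n^{-1/2}$ for all window lengths. Rounds of linearly increasing length use $\Theta(\sqrt n)$ refits and have worst-case rate $\Theta(n^{-1/4})$.

### 4.4 Using Older Models on Purpose

The refit times may be outside the user's control. Fix a nondecreasing integer sequence with $1\le L_k\le k$. In round $k$, the *rotating predictor* serves each trial with one of the models $k-L_k+1,\dots,k$, chosen independently and uniformly.

**Theorem 3.** The rotating predictor has $\Delta_n\to0$ almost surely for every queue schedule and every $P$, $A$, $\alpha$ if and only if $L_k/\ln k\to\infty$.

For a weak teacher, it is therefore enough to ignore a random number, up to about $\ln^2k$, of the most recent of the $k$ available labels. This works however rarely the labels arrive, and the conformal predictor is used as a black box.

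## 5 Weak Validity for Arbitrary Schedules

Outside queue schedules, counting refits is not enough. The relevant quantity is the Hamming distance between training sets.

**Theorem 4.** For all $P$, $A$, $\alpha$ and all finite $T\ne T'$,

$$\big|\mathbb E[f(T)f(T')]\big|\le\frac{2\alpha(1-\alpha)}{|T\triangle T'|}.$$

For each value of $|T\triangle T'|$, some score attains this bound within a factor $4e$ in the limit of large training sets.

**Theorem 5.** A schedule with $|T_t|\to\infty$ is weakly valid if and only if, for every $D\ge0$,

$$\rho_n(D):=\frac1{n^2}\,\#\{(s,t): s,t\le n,\ |T_s\triangle T_t|\le D\}\longrightarrow0 .$$

For a weak teacher this reduces to the criterion $n_{k+1}/n_k\to1$ of Nouretdinov and Vovk. It also applies to deletions in any order, and to several servers that hold different subsets of the labels.

For example, take $T_t=\{1,\dots,2^j\}\cup\{t-1\}$ for $2^j<t\le2^{j+1}$. This schedule refits at every trial, yet it is not weakly valid. The queue assumption in Theorems 1 and 2 therefore cannot be dropped.

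**Conservative predictors.** The positive results use only that $\ell\in[0,1]$ is symmetric in the training examples and satisfies (2). Consider any deterministic symmetric predictor whose leave-one-out error indicators $\ell_0(S,j)$ always have sum $L\le\beta|S|$, where $0<\beta<1$. Then

$$\ell=\ell_0+(1-\ell_0)\frac{\beta|S|-L}{|S|-L}$$

dominates $\ell_0$ and satisfies (2) at level $\beta$. So the upper bounds on the error frequency hold at level $\beta$. This covers unsmoothed conformal prediction with $\beta=\alpha$. It also covers the jackknife+ with $\beta=2\alpha$, by the counting argument in the proof of Theorem 1 of Barber et al. (2021).

## 6 Conclusion

We characterized almost sure validity of conformal prediction under weak teachers, batched refits and sliding windows. We also characterized validity in probability for arbitrary growing training sets. The criteria are worst-case over scores and assume that the schedule does not depend on the data. An almost sure criterion for schedules that are not queues remains open.

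## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 49, 2021.
- M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17, 2023.
- B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.
- P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 1970.
- I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
- R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv preprint, 2023.
- S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109, 1990.
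- S. V. Nagaev. On necessary and sufficient conditions for the strong law of large numbers. *Theory of Probability and Its Applications*, 17, 1972.
- I. Nouretdinov and V. Vovk. Criterion of calibration for transductive confidence machine with limited feedback. *Theoretical Computer Science*, 364, 2006.
- Yu. V. Prokhorov. Some remarks on the strong law of large numbers. *Theory of Probability and Its Applications*, 4, 1959.
- D. Ryabko, V. Vovk, and A. Gammerman. Online prediction with real teachers. Technical report, Royal Holloway, University of London, 2003.
- V. Vovk. On-line confidence machines are well-calibrated. *FOCS*, 2002.
- V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

---

# Supplementary Material

The sequence $Z_{\sigma(1)},Z_{\sigma(2)},\dots$ is i.i.d. When studying the $f_k$, we therefore index examples by arrival position and write $f_k=f(W_k)$.

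## A Proof of Theorem 1

### A.1 A sub-Gaussian norm

For a random vector $X$, let $\|X\|$ be the least $c\ge0$ such that $\mathbb Ee^{\langle\lambda,X\rangle}\le e^{c^2|\lambda|^2/2}$ for all $\lambda$, where $|\lambda|$ is the Euclidean norm. We use four standard facts.

1. $\|X+X'\|\le\|X\|+\|X'\|$, by Hölder's inequality.
2. Multiplying the coordinates by deterministic numbers in $[-c,c]$ multiplies the norm by at most $c$.
3. If the coordinates are split into blocks $X^{(i)}$, then $\|X\|^2\le\sum_i\|X^{(i)}\|^2$. This follows from fact 1 for the scalars $\langle\lambda^{(i)},X^{(i)}\rangle$ and Cauchy–Schwarz. If the blocks are independent, then $\|X\|\le\max_i\|X^{(i)}\|$.
4. If the coordinates, in some order, are martingale differences bounded by $1$, then $\|X\|\le1$, by the Azuma–Hoeffding bound.

### A.2 Two martingales

For $j\in T$ define

$$h(T,j)=\mathbb E[\ell(T\cup\{0\},0)-\ell(T\cup\{0\},j)\mid Z_i,\ i\in T].$$

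This is a function of $Z_j$ and the bag $Z_{T\setminus\{j\}}$, and it is the same function for every $j$. We have $|h(T,j)|\le1$ and $|h(T,j)-h(T,j')|\le1$. Summing over $j$ and using (2) gives

$$f(T)=\frac1{|T|+1}\sum_{j\in T}h(T,j). \tag{5}$$

Exchanging $Z_0$ and $Z_j$ exchanges the two terms in the definition of $h$. Hence

$$\mathbb E[h(T,j)\mid Z_i,\ i\ne j]=0. \tag{6}$$

Given finite sets $S_1,\dots,S_K$, write $h_k(j)=h(S_k,j)$. For $B\subseteq S_k$, let $H_k(B)=\sum_{j\in B}h_k(j)$, and let $\bar h_k(B)=H_k(B)/|B|$ if $B$ is nonempty.

**Lemma 2.**

(a) If $j_k\in S_k\setminus\bigcup_{l<k}S_l$ for all $k$, then $\|(h_k(j_k))_k\|\le1$.

(b) Suppose $\emptyset=B_0\subset B_1\subset\dots\subset B_K$, with $B_k\subseteq S_k$ and $j_k\in B_k\setminus B_{k-1}$. Then $\|(h_k(j_k)-\bar h_k(B_k))_k\|\le1$.

**Proof.** (a) The terms before the $k$-th do not involve $Z_{j_k}$. By (6), the terms are martingale differences.

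(b) Let $\mathcal G_k$ be the $\sigma$-field of events that are invariant under permutations of $(Z_i)_{i\in B_k}$. These $\sigma$-fields decrease in $k$. Conditioning on $\mathcal G_k$ averages over those permutations. Since $B_k\subseteq S_k$, this gives $\mathbb E[h_k(j_k)\mid\mathcal G_k]=\bar h_k(B_k)$.

The $k$-th term is $\mathcal G_{k-1}$-measurable because $B_{k-1}\subseteq B_k\setminus\{j_k\}$. In the order $K,\dots,1$, the terms are therefore martingale differences bounded by $1$. ∎

We call $j_k$ the *pivot*. If nothing is deleted, take $S_k=B_k=W_k$ and $j_k=b_k$. Lemma 2 and (5) then give $\|(f_k)_k\|\le2$.

### A.3 Windows with a common point

**Lemma 3.** Suppose $b_1<\dots<b_K$ and $a_1\le\dots\le a_K\le b_1$. Then $\|(f_k)_{k\le K}\|\le21$.

**Proof.** Take $S_k=W_k$ and $m_k=|W_k|$. Split $W_k$ into a new part $Q_k=[b_1,b_k]$ and an old part $O_k=[a_k,b_1-1]$. The sets $Q_k$ increase, with $|Q_k|\ge k$, and the sets $O_k$ are nonincreasing. By (5),

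$$f_k=\frac{H_k(Q_k)}{m_k+1}+\frac{H_k(O_k)}{m_k+1}.$$

The two parts of Lemma 2 with pivots $b_k$ give $\|(\bar h_k(Q_k))_k\|\le2$. So the vector of first terms has norm at most $2$.

Let $X$ be the vector of second terms. If $O_1=\emptyset$, then $X=0$. Otherwise let $q\ge1$ be the largest $k\le K$ with $|O_k|\ge k$. Then $|O_k|\le q$ for all $k>q$. Split the indices into blocks

$$I_i=\{iq+1,\dots,(i+1)q\}\cap\{1,\dots,K\},\qquad i\ge0.$$

Fix a block. All indices below range over it.

The old part need not change from one window to the next, so it may supply no pivots. We take them from the points shared by the whole block. Choose distinct points $c_k$, $k\in I_i$, from $O_q$ if $i=0$ and from $Q_q$ if $i\ge1$. Both sets have at least $q$ elements. The chosen points lie in every window of the block and differ from all of the block's right endpoints $b_k$.

Apply Lemma 2(b) to the sets $\{b_l,c_l:l\le k\}$, once with pivots $c_k$ and once with pivots $b_k$. Together with Lemma 2(a) for $b_k$, this gives

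$$\|(h_k(c_k))_{k\in I_i}\|\le3. \tag{7}$$

Let $C$ be the set of chosen points, and define

$$C_k^-=\{c_l:l\le k\},\qquad C_k^+=\{c_l:l\ge k\},\qquad F_k=(O_k\setminus C)\cup C_k^+ .$$

Lemma 2(b) with pivots $c_k$ applies to $C_k^-$ in increasing order of $k$. It applies to $C_k^+$ and to $F_k$ in decreasing order of $k$. By (7), each of the vectors $(\bar h_k(C_k^-))_k$, $(\bar h_k(C_k^+))_k$ and $(\bar h_k(F_k))_k$ has norm at most $4$.

If $i=0$, then $C\subseteq O_k$, so

$$H_k(O_k)=H_k(F_k)+H_k(C_k^-)-h_k(c_k).$$

All these sets have at most $m_k$ elements. Hence $\|X^{(0)}\|\le4+4+3=11$.

If $i\ge1$, then $C\cap O_k=\emptyset$, so

$$H_k(O_k)=H_k(F_k)-H_k(C_k^+).$$

Here $|F_k|\le2q$, $|C_k^+|\le q$ and $m_k\ge k>iq$. Hence $\|X^{(i)}\|\le12/i$.

By fact 3, $\|X\|^2\le121+144\,\pi^2/6<19^2$. Adding the bound $2$ for the new parts proves the lemma. ∎

### A.4 General windows

Put index $k$ in the first class if $k=1$ or $b_k>b_{k-1}$, and in the second class otherwise. Right endpoints strictly increase within the first class. Since the windows are distinct, left endpoints strictly increase within the second. Reflecting the positions and reversing the order of the windows turns the second class into a family of the first kind. This relabeling does not change the law of the i.i.d. examples.

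Within a family of the first kind, form a group from all windows that contain the right endpoint of the first window. Remove this group and repeat. Lemma 3 applies to each group.

Let $x$ be the first right endpoint in group $g+1$. The windows of group $g$ lie strictly to the left of $x$, and those of groups $g+2,g+3,\dots$ lie strictly to its right. So the odd groups are mutually independent, and so are the even groups.

We have split $(f_k)_k$ into at most four blocks, each of norm at most $21$. Fact 3 gives $\|(f_k)_k\|\le42$. ∎

## B Proof of Lemma 1

Let $m_k=|W_k|$, and define

$$U_k=\sum_{i\in W_k}u_{m_k}(Z_i)\bmod1,\qquad \xi_k=\mathbf 1\{U_k\le\alpha\}.$$

Fix $k$ and put $m=m_k$. All scores in $W_k\cup\{0\}$ are computed from bags of size $m$. So $f_k$ and $\xi_k$ are functions of $(u_m(Z_i))_{i\in W_k}$.

We claim that the $U_l$, $l\ne k$, are independent uniform variables, and that they are independent of this vector. It suffices to consider finitely many of them. Windows of different sizes use different functions $u$, so each size can be treated separately.

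For size $m$, list $W_k$ first. Then list its translates to the right, from left to right, and then its translates to the left, from right to left. For any other size, list the windows from left to right. Each window contains an endpoint that belongs to no earlier window in its list. Its sum modulo $1$ is therefore uniform given all variables used earlier. This proves the claim.

It follows that the $\xi_l$ are independent. The conditional expectation in the lemma equals $\mathbb Ef_k=0$ if $k\notin I$, and $\mathbb E[f_k\mid\xi_k]$ if $k\in I$. The latter has mean zero, so it is a multiple $\kappa_m(\xi_k-\alpha)$.

To find $\kappa_m$, consider the negated scores of the $m+1$ members of $W_k\cup\{0\}$. They are the image modulo $1$ of $(u_m(Z_i))_i$ under the matrix with zeros on the diagonal and ones elsewhere. This integer matrix has determinant $\pm m\ne0$, so it preserves the uniform distribution on the torus. The negated scores are thus independent and uniform, and that of index $0$ is $U_k$.

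Given $U_k=v$, the error probability is consequently

$$\psi_m(v)=\Pr\big(\mathrm{Bin}(m,v)+\theta\le\alpha(m+1)\big).$$

For $m\ge1$ this function is continuous, nonincreasing and nonconstant, and its integral over $[0,1]$ is $\alpha$. Therefore

$$\kappa_m=\frac{\int_0^\alpha\psi_m(v)\,dv-\alpha^2}{\alpha(1-\alpha)}\in(0,1].$$

By the law of large numbers, $\psi_m(v)\to1$ for $v<\alpha$. So $\kappa_m\to1$, and $\inf_m\kappa_m>0$. ∎

## C Proofs for Strong Validity

We write $\gamma=\kappa(1-\alpha)$ and $\xi_I=(\xi_k)_{k\in I}$.

For $c\ge1$, the largest $\lceil M/c\rceil$ of $M$ nonnegative numbers carry at least a fraction $1/c$ of their sum. Hence

$$M(n,\delta/c)\le M(n,\delta)/c+1. \tag{8}$$

In particular, (4) implies

$$\sum_je^{-M(2^j,\delta)/c}<\infty\qquad\text{for all }\delta\in(0,1),\ c\ge1. \tag{9}$$

### C.1 Sufficiency in Theorem 2

Fix $n$ and $\delta$, and let $M=M(n,\delta)$. Suppose $M\ge2$. The $M-1$ largest weights $s_k(n)$ sum to less than $\delta n$, so their rounds contribute at most $\delta$ to $|R_n|$. Every other weight is at most $\delta n/(M-1)$, so the squares of the other weights sum to at most $\delta n^2/(M-1)$. Theorem 1 and Chernoff's bound give

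$$\Pr(|R_n|>2\delta)\le2\exp\Big(-\frac{\delta\,(M(n,\delta)-1)}{2\cdot42^2}\Big). \tag{10}$$

This is trivially true when $M=1$.

For $2^{j-1}<n\le2^j$ we have $M(n,\delta)\ge M(2^j,\delta/2)$. For each large $j$, choose $O(1/\delta)$ integer grid points in this range so that every integer in the range is within $\delta2^{j-1}$ of one of them. By (9), (10) and the Borel–Cantelli lemma, almost surely $|R_{n'}|\le2\delta$ at all but finitely many grid points $n'$.

Since $|nR_n-n'R_{n'}|\le|n-n'|$, it follows that $\limsup_n|R_n|\le5\delta$ almost surely. Let $\delta\to0$ along a sequence and use (3). ∎

### C.2 Necessity in Theorem 2

Assume that (4) fails, and use the score $A^*$.

First, $\limsup_nR_n$ is almost surely constant. Indeed, finitely many rounds do not affect it. If $a_k\to\infty$, Kolmogorov's zero–one law applies. Otherwise $a_k$ is eventually equal to some $a$. Since $b_k\to\infty$, the limit superior is then a function of $(Z_i)_{i\ge a}$ that is invariant under finite permutations, and the Hewitt–Savage law applies. By (3), it remains to show that the constant is positive.

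*Case 1: for infinitely many $j$, a single round contains all trials in $(2^j,2^{j+1}]$.* For large such $j$ and $n=2^{j+1}$, Lemma 1 and Jensen's inequality give $\mathbb ER_n^2\ge\kappa^2\alpha(1-\alpha)/4$. Since $\mathbb ER_n=0$ and $|R_n|\le1$, the positive part satisfies

$$\mathbb ER_n^+=\tfrac12\mathbb E|R_n|\ge\tfrac12\mathbb ER_n^2 .$$

The reverse Fatou lemma gives $\mathbb E\limsup_nR_n^+>0$, as required.

*Case 2: this happens for only finitely many $j$.* Then, for all large $j$,

$$\text{every round that meets }[1,2^j]\text{ ends before }2^{j+1}. \tag{11}$$

Apply (8) with $c=\max\{1,\ln(1/\alpha)\}$ to a value at which (4) fails. This yields a $\delta$ with $\sum_j\alpha^{M(2^j,\delta)}=\infty$. Choose an integer $g$ with $2^{1-g}\le\gamma\delta/4$. The series still diverges along some arithmetic progression $\mathcal J$ with step $g$. Discard initial terms of $\mathcal J$ so that (11) holds and $\delta2^{j-1}>n_1$ for all $j\in\mathcal J$.

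For $j\in\mathcal J$, take a set of rounds that attains $M(2^j,\delta)$, and remove those that do not meet $(\delta2^{j-1},2^j]$. The remaining set $I_j$ satisfies

$$|I_j|\le M(2^j,\delta),\qquad\sum_{k\in I_j}s_k(2^j)\ge\delta2^{j-1}.$$

Let $l<j$ be members of $\mathcal J$. By (11), every round that meets $[1,2^l]$ ends before $2^{j-g+1}\le\delta2^{j-1}$. So the rounds in $I_l$ lie in $[1,2^{j-g+1}]$, and no round in $I_j$ meets $[1,2^l]$. In particular, the sets $I_j$ are disjoint.

The events $\mathcal E_j=\{\xi_k=1\text{ for all }k\in I_j\}$ are therefore independent, and their probabilities have infinite sum. Almost surely infinitely many of them occur.

Let $I=\bigcup_{j\in\mathcal J}I_j$. By Lemma 1, only rounds in $I$ contribute to $\mathbb E[R_{2^j}\mid\xi_I]$. On $\mathcal E_j$, the rounds in $I_j$ contribute at least $\gamma\delta/2$. The earlier sets together contribute at least $-2^{1-g}$, and the later sets contribute nothing. Thus $\mathbb E[R_{2^j}\mid\xi_I]\ge\gamma\delta/4$ on $\mathcal E_j$.

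The conditional reverse Fatou lemma now gives

$$\mathbb E\big[\limsup_nR_n\,\big|\,\xi_I\big]\ge\limsup_n\mathbb E[R_n\mid\xi_I]\ge\gamma\delta/4>0 .\qquad∎$$

### C.3 Proof of Corollary 1

(a) The assumption gives $\max_ks_k(n)=o(n/\ln\ln n)$. Since $M(n,\delta)\ge\delta n/\max_ks_k(n)$, we get $M(2^j,\delta)/\ln j\to\infty$. This implies (4).

(b) Let $K_j$ count the rounds that meet $(2^{j-1},2^j]$. Then $M(2^j,1/2)\le K_j$. By (9), $\Sigma_c=\sum_je^{-K_j/c}$ is finite for every $c\ge1$. Jensen's inequality gives

$$N(2^J)+J\ge\sum_{j=1}^JK_j\ge cJ\ln(J/\Sigma_c).$$

The claim follows because $c$ is arbitrary and $N$ is nondecreasing.

(c) For large $j$, split $(2^{j-1},2^j]$ into $\lceil v_j\ln j\rceil$ rounds of nearly equal length, where $v_j\le j$ increases to infinity. Part (a) applies. Also $N(2^J)=O(v_JJ\ln J)$, which meets the budget if $v_j$ increases slowly enough. ∎

### C.4 Proof of Corollary 2

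By fact 4, $\|n(\Delta_n-R_n)\|\le\sqrt n$. By Theorem 1, $\|nR_n\|\le42\sqrt{V_n-n}$. Hence $\|n\Delta_n\|\le43\sqrt{V_n}$, which gives both upper bounds.

For the lower bound, put $v=\kappa^2\alpha(1-\alpha)(V_n-n)$. With the score $A^*$, Lemma 1 and Jensen's inequality give $\mathbb E(nR_n)^2\ge v$.

If $v\ge4n$, then (3) and the triangle inequality in $L^2$ give $\mathbb E(n\Delta_n)^2\ge v/4$. In this case $V_n-n\ge V_n/2$, so the bound follows.

If $v<4n$, then $V_n\le C_\alpha n$ for a constant $C_\alpha$. A constant score has p-values $\theta_t$, so it gives $\mathbb E(n\Delta_n)^2=\alpha(1-\alpha)n$. The bound follows again. ∎

### C.5 Proof of Theorem 3

Let $\bar f_k=L_k^{-1}\sum_{i=k-L_k+1}^kf_i$. Given the past, the error probability at a trial of round $k$ is $\alpha+\bar f_k$. So (3) holds with $R_n$ replaced by $n^{-1}\sum_{k\ge1}s_k(n)\bar f_k$.

Suppose $L_k/\ln k\to\infty$. Theorem 1 gives

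$$\Pr(|\bar f_k|>\delta)\le2\exp\Big(-\frac{\delta^2L_k}{2\cdot42^2}\Big),$$

which is summable for every $\delta>0$. Hence $\bar f_k\to0$, and so $\Delta_n\to0$, almost surely.

Conversely, suppose $L_k\le C\ln k$ for some $C$ and infinitely many $k$. Use the score $A^*$ and any queue schedule with $n_{k+1}/n_k\to\infty$. Then $\Delta_{n_{k+1}}-\bar f_k\to0$ almost surely.

For a large $k$ with $L_k\le C\ln k$, choose at least $k/(3C\ln k)$ indices $k_i\in[k/2,k]$ spaced $\lceil C\ln k\rceil$ apart. Since $L$ is nondecreasing, the averages $\bar f_{k_i}$ involve disjoint sets of models.

Put $\beta=\min\{1,1/(2C\ln(1/\alpha))\}$. Let $I_i$ consist of $\lceil\beta L_{k_i}\rceil$ of the models in the $i$-th average, and let $I=\bigcup_iI_i$. The events $\{\xi_l=1\text{ for all }l\in I_i\}$ are independent, and each has probability at least $\alpha k^{-1/2}$. With probability $1-o(1)$ at least one occurs. On the $i$-th event, Lemma 1 gives $\mathbb E[\bar f_{k_i}\mid\xi_I]\ge\gamma\beta$. By Jensen's inequality,

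$$\mathbb E\sup_{l\ge k/2}\bar f_l^{\,+}\ge\gamma\beta-o(1).$$

Letting $k\to\infty$ gives $\mathbb E\limsup_l\bar f_l^{\,+}\ge\gamma\beta$. So $\limsup_n\Delta_n>0$ with positive probability. ∎

## D Proofs for Weak Validity

### D.1 Upper bound in Theorem 4

We use the Hoeffding decomposition (see Efron and Stein, 1981). A square-integrable function of independent variables is uniquely a sum of orthogonal components, one for each subset of the variables. Each component depends only on its subset and integrates to zero over each variable in it.

Let $m=|T|$ and $S=T\cup\{0\}$, and decompose $\ell(S,0)-\alpha$. By symmetry, its component on an $r$-element set $B\subseteq T$ has the form $\phi_r(Z_B)$. Its component on an $r$-element set $B\ni0$ has the form $\chi_r(Z_{B\setminus\{0\}};Z_0)$. Integrating out $Z_0$ gives

$$f(T)=\sum_{\emptyset\ne B\subseteq T}\phi_{|B|}(Z_B).$$

Now take the component of identity (2) on an $r$-element set $B\subseteq S$, where $1\le r\le m$:

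$$(m+1-r)\,\phi_r(Z_B)+\sum_{j\in B}\chi_r(Z_{B\setminus\{j\}};Z_j)=0 .$$

Thus $\|\chi_r\|_2\ge\frac{m+1-r}{r}\|\phi_r\|_2$, where $\|\cdot\|_2$ is the $L^2$ norm. The variable $\ell(S,0)$ lies in $[0,1]$ and has mean $\alpha$. By orthogonality,

$$\alpha(1-\alpha)\ge\sum_{r=1}^m\left[\binom mr\|\phi_r\|_2^2+\binom m{r-1}\|\chi_r\|_2^2\right]\ge\sum_{r=1}^mx_r^2,\qquad x_r:=\sqrt{\frac{m+1}{r}\binom mr}\;\|\phi_r\|_2 .$$

Define $m'$, $\phi'_r$ and $x'_r$ in the same way for $T'$. Let $c=|T\cap T'|$ and $D=|T\triangle T'|$. If $c=0$, the covariance is zero. Otherwise put $\mu=\sqrt{mm'}$ and $q=c/\mu<1$.

Only subsets of $T\cap T'$ contribute to the covariance. Since $\binom cr/\binom mr\le(c/m)^r$, and likewise for $m'$,

$$|\mathbb E[f(T)f(T')]|\le\sum_{r=1}^c\binom cr\|\phi_r\|_2\|\phi'_r\|_2\le\sum_{r=1}^cx_rx'_r\,\frac{rq^r}{\mu}.$$

We have $rq^r\le q+\dots+q^r\le q/(1-q)$ and $mm'-c^2\ge cD$. Hence

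$$\frac{rq^r}{\mu}\le\frac{c}{\mu(\mu-c)}=\frac{c(\mu+c)}{\mu(mm'-c^2)}\le\frac2D .$$

Cauchy–Schwarz completes the proof. ∎

### D.2 Sharpness in Theorem 4

Fix $J\ge2$ and an atomless $P$. Choose functions $g$ and $u$ such that $g(Z)$ and $u(Z)$ are independent and uniform on $\{1,\dots,J\}$ and $[0,1)$, respectively. Call $g(z)$ the color of $z$. Define

$$A_J(\mathcal B,z)=-\Big(\sum_{z'\in\mathcal B:\ g(z')=g(z)}u(z')\bmod1\Big),\qquad U_i(T)=\sum_{j\in T:\ g(Z_j)=i}u(Z_j)\bmod1 .$$

With probability tending to $1$ as $|T|\to\infty$, every color occurs at least twice in $T$. Condition on such colors. The determinant argument of Section B, applied to each color, shows that the negated scores in $T\cup\{0\}$ are independent and uniform. That of index $0$ is $U_{g(Z_0)}(T)$.

By the law of large numbers, the p-value of index $0$ differs from this uniform variable by a quantity that tends to $0$ in probability. Integrating out $Z_0$ and $\theta$ gives

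$$f(T)-\frac1J\sum_{i=1}^J\big(\mathbf 1\{U_i(T)\le\alpha\}-\alpha\big)\to0\quad\text{in }L^2\text{ as }|T|\to\infty .$$

Next condition on colors such that each color occurs in both $T$ and $T'$. The variables $U_i(T)$ and $U_{i'}(T')$ are uniform. They are equal if $i=i'$ and color $i$ is absent from $T\triangle T'$, and they are independent otherwise. Therefore

$$\mathbb E[f(T)f(T')]=\frac{\alpha(1-\alpha)}J\Big(1-\frac1J\Big)^{|T\triangle T'|}+o(1), \tag{12}$$

uniformly as $\min\{|T|,|T'|\}\to\infty$. For $|T\triangle T'|=D\ge1$ and $J=D+1$, the main term is at least $\alpha(1-\alpha)/(2eD)$. ∎

### D.3 Proof of Theorem 5

By (3) and boundedness, weak validity is equivalent to $\mathbb ER_n^2\to0$ for all $P$, $A$ and $\alpha$.

Theorem 4 gives $\mathbb ER_n^2\le\rho_n(D)+2/D$ for every $D\ge1$. Letting $n\to\infty$ and then $D\to\infty$ proves sufficiency.

For necessity, use the score $A_2$. The main term of (12) is nonnegative for all pairs of trials. Since $|T_t|\to\infty$, the error terms average to $o(1)$. Hence

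$$\mathbb ER_n^2\ge\alpha(1-\alpha)\,2^{-D-1}\rho_n(D)-o(1).$$

Weak validity therefore forces $\rho_n(D)\to0$ for every $D$. ∎
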